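# Tight bounds on the smoothed number of Pareto-optimal solutions over integer domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bicriteria problems with $n\ge2$ variables in $\{0,\dots,k\}$, an arbitrary weight function, and a linear profit function. The profit coefficients are independent, with densities at most $\phi$ and expected absolute values at most 1. Beier, Röglin, Rösner, and Vöcking bounded the expected number of Pareto-optimal solutions by $O(n^2k^2\phi)$. We lower the order of this bound whenever $k$ is superpolynomial in $n$. For $k\ge 2^n$ the new bound is $O(nk^{2n/(n+1)}\phi)$. Our bound is optimal up to an absolute constant for all $n\ge 2$, $k\ge1$, and $1\le\phi\le2^{n/4}$.

If the weights are also linear and the solutions are defined by linear equations and bounds on the variables, we obtain $O(n^2k\log(k+1)\phi)$, which is optimal in the same range. This case includes the bounded knapsack problem and integer network flows, for which the previous bound was quadratic in $k$.

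## 1 Introduction

Many algorithms for problems with two objectives, say profit and weight, maintain a list of *Pareto-optimal* solutions. These are the solutions that cannot be improved in one objective without a loss in the other. The list can be exponentially long, but its expected length is polynomial in the number of variables once the profits contain some noise. Smoothed analysis makes this precise. An adversary fixes the solutions and their weights, but may choose for each profit coefficient only a probability density bounded by $\phi$.

For binary variables and normalized profits, the resulting *smoothed number of Pareto-optimal solutions* is $O(n^2\phi)$. For variables in $\{0,\dots,k\}$, the main theorem of Beier, Röglin, Rösner, and Vöcking [2] gives $O(n^2k^2\phi)$. Their lower bounds leave three gaps. The bound $\Omega(n^2k^2)$ holds only for $k$ between logarithmic and polynomial in $n$. It lacks the factor $\phi$, which they pose as an open problem. Finally, for linear weights, as in the bounded knapsack problem, they obtain only $\Omega(n^2k\log k)$.

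We close all three gaps for $1\le\phi\le2^{n/4}$. In that range the factor $\phi$ is necessary. The upper bound can be improved, however, both for large $k$ and for problems of knapsack type.

### 1.1 Related work

Beier and Vöcking [3] proved the first polynomial bound for binary variables. The bound in [2] incorporates an improvement by Röglin and Rösner [12], who also treat non-integer solutions. To our knowledge it is the best previous bound for integer variables, even for the bounded knapsack problem. Brunsch et al. [4] proved the lower bound $\Omega(n^2\phi)$ in the binary case. Moitra and O'Donnell [10] and Brunsch and Röglin [5] allow several perturbed objectives, but their results do not improve the dependence on $k$ for two criteria.

The exponent $2n/(n+1)$ also occurs in convex-hull peeling. For fixed $n$, the grid $\{0,\dots,k\}^n$ has $\Theta(k^{2n/(n+1)})$ convex layers, with constants depending on $n$. The planar case is due to Har-Peled and Lidický [6], the general lower bound to Ambrus et al. [1], and the general upper bound to Yan [13]. If inner layers receive smaller weights, then every layer contains a Pareto-optimal solution. Thus [1] implies our Theorem 2 for each fixed $n$. An upper bound on the number of layers concerns only this one ordering, whereas we must control all weight functions.

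We use several earlier ideas. Fixing all profits but one and splitting the solutions by the remaining coordinate is central to [2]. Our lower bounds use the virtual items of [2] and a variant of the copying step of [4]. The translation argument in Sect. 2.2 resembles Liang's proof of the three-distance theorem [9]. Our Fourier estimates combine classical smoothing with averaging over random coefficients, in the spirit of Klartag and Sodin [8].

### 1.2 Model and notation

We use the model of [2]. Let $n\ge2$, let $\mathcal D=\{a_1<\dots<a_d\}\subseteq\mathbb Z$ with $d\ge2$, and put $\Delta=a_d-a_1$. An instance consists of a set $\mathcal S\subseteq\mathcal D^n$, a weight function $w\colon\mathcal S\to\mathbb R$ to be minimized, and a profit $p\cdot x$ to be maximized. The coefficients $p_i$ are independent, the density of $p_i$ is at most $\phi_i$, and $\mu_i=\mathbf E|p_i|<\infty$. We write $q$ for the number of Pareto-optimal solutions and set
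$$\Phi=\sum_{i=1}^n\phi_i,\qquad M=\sum_{i=1}^n\mu_i.$$
Since $\Pr[|p_i|>t]\ge1-2\phi_it$, we have $\phi_i\mu_i\ge1/4$. By Cauchy–Schwarz,
$$\Phi M\ge n^2/4\ge1.\tag{1}$$

From now on, all constants hidden in $O$, $\Omega$, and $\Theta$ are absolute. Logarithms are binary, $t^+=\max\{t,0\}$, $[n]=\{1,\dots,n\}$, and $H_k$ is the $k$th harmonic number. We define
$$s(n,d)=1+\frac{\ell}{\log(2n/\ell)},\qquad\text{where }\ell=\min\{n,\log d\}.$$
Then $s(n,d)\le1+\ell$. Moreover, $s(n,d)=O(1)$ for $d\le n^8$, and $s(n,d)=n+1$ for $d\ge2^n$.

### 1.3 Our results

The main theorem of [2] states that $\mathbf E[q]\le4\Delta d\,\Phi M+dn+1$. We strengthen it under the same assumptions.

**Theorem 1** *Every instance satisfies the following bounds.*

*(a)* $\displaystyle\mathbf E[q]\le2\Delta\Phi M\sum_{j=1}^{d-1}\frac1{a_{j+1}-a_j}+(d-1)n+1$.

*(b)* $\displaystyle\mathbf E[q]=O\Big(\frac{\Delta d\,\Phi M}{s(n,d)}\Big)$.

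*(c) If $\Delta\ge2^n$, then* $\displaystyle\mathbf E[q]=O\Big(\frac{\Delta^{2n/(n+1)}\,\Phi M}{n}\Big)$.

Part (a) implies the earlier bound, and parts (b) and (c) lower its order. For $\mathcal D=\{0,\dots,k\}$, $\phi_i\le\phi$, and $\mu_i\le1$, they give $\mathbf E[q]=O(\phi\,\Psi(n,k))$, where
$$\Psi(n,k)=\begin{cases}n^2k^2/s(n,k+1)&\text{if }k<2^n,\\ n\,k^{2n/(n+1)}&\text{if }k\ge2^n.\end{cases}$$
For example, $\Psi$ has order $k^{4/3}$ for $n=2$, and order $n^{3/2}k^2\log n$ for $k=\lfloor2^{\sqrt n}\rfloor$. The next theorem shows that $\Psi$ is the right function.

**Theorem 2** *Let $n\ge2$, $k\ge1$, and $1\le\phi\le2^{n/4}$. There are a weight function on $\{0,\dots,k\}^n$ and densities on $[-1,1]$ bounded by $\phi$ for which $\mathbf E[q]=\Omega(\phi\,\Psi(n,k))$.*

This answers the question in [2] about tightness in $\phi$, within the stated range. Some restriction on $\phi$ is unavoidable because $q\le(k+1)^n$. We do not determine the smoothed number for all larger $\phi$.

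For integer programs in equality form with two linear objectives, almost a full factor $k$ can be saved.

**Theorem 3** *Let $\mathcal S=\{x\in\mathbb Z^n\mid Ax=b,\ 0\le x_i\le k_i\text{ for all }i\}$, where $Ax=b$ is any linear system, possibly empty, and the $k_i\le k$ are integers. If $w$ is linear, then*
$$\mathbf E[q]\le80\,k\log(k+1)\,\Phi M+20nk+1.$$
*Conversely, for $n\ge2$, $k\ge1$, and $1\le\phi\le2^{n/4}$, there are positive linear weights on $\{0,\dots,k\}^n$ and densities on $[0,1]$ bounded by $\phi$ for which $\mathbf E[q]=\Omega(n^2k\log(k+1)\phi)$.*

In the following applications we assume $\phi_i\le\phi$ and $\mu_i=O(1)$.

**Bounded knapsack problem.** The Nemhauser–Ullmann algorithm [11] runs in time proportional to the total number of Pareto-optimal profit–weight pairs over all prefixes of the item list. To handle $k$ copies of an item, one replaces them by bundles of $1,2,4,\dots$ copies and a final remainder [7]. In this order, each of the $O(n\log(k+1))$ prefixes generates a box $\prod_i\{0,\dots,k_i\}$. Theorem 3 applies to each box.

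**Corollary 1** *The Nemhauser–Ullmann algorithm solves the bounded knapsack problem in smoothed time $O(n^3k\log^2(k+1)\phi)$.*

The corresponding bound in [2] is $O(n^3k^2\log(k)\phi)$.

**Bicriteria flow problem.** Flow conservation is a system of linear equations, so Theorem 3 also covers flows.

**Corollary 2** *Consider a network with $m\ge2$ arcs, prescribed supplies and demands, integer capacities at most $k$, and two linear objectives of which one is perturbed. The expected number of Pareto-optimal integer flows is $O(m^2k\log(k+1)\phi)$.*

Section 2 contains the upper bounds and Sect. 3 the lower bounds.

## 2 Upper bounds on the smoothed number of Pareto-optimal solutions

Almost surely, $p\cdot v\ne0$ for every nonzero integer vector $v$. Breaking ties in $w$ then cannot decrease $q$, so we assume that all weights are distinct. For linear $w$, a sufficiently small generic change of the coefficients achieves this and preserves linearity.

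The *Pareto sequence* $x^1,\dots,x^q$ lists the Pareto-optimal solutions by increasing weight. The *successor* $x^{t+1}$ of $x^t$ is the lightest solution with a larger profit. We call $v=x^{t+1}-x^t$ a *step*, $\|v\|_1$ its *length*, and $p\cdot v>0$ its *gain*. The gains sum to at most $R=\Delta\|p\|_1$.

For reals $a<b$, delete from $x^1_i,\dots,x^q_i$ all entries in $(a,b)$. A *crossing* of $[a,b]$ is a pair of consecutive remaining entries, one at most $a$ and the other at least $b$. Let $N_i(a,b)$ be the number of crossings. All our upper bounds rest on the fact that long intervals are crossed rarely.

**Lemma 1** *For all $i$ and $a<b$,*
$$\mathbf E[N_i(a,b)]\le1+\frac{2\phi_i\Delta M}{b-a}.$$

We first deduce the theorems and then prove the lemmas in Sect. 2.3.

### 2.1 Upper bound for general weight functions

Lemma 1 limits how far the Pareto sequence travels. For $\rho>0$, let $J(\rho)$ be the least number of cuts that divide the sequence into consecutive blocks of $\ell_1$-diameter at most $n\rho$.

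**Lemma 2** $\mathbf E[J(\rho)]=O\big(\Delta^2\Phi M/(n\rho^2)\big)$.

Short steps, in turn, rarely have a small gain. Let $B(L)=\{v\in\mathbb Z^n\mid0<\|v\|_1\le L\}$. For $j=1,2$, let $g_j(L)$ be the least $g$ such that $B(L)$ contains $j$ linearly independent vectors with $|p\cdot v|\le g$. If there is no such $g$, let $g_j(L)=\infty$.

These quantities are correlated with $R$. We therefore also use the probability measure $\Pr^*[\mathcal E]=\mathbf E[\|p\|_1\mathbf 1_{\mathcal E}]/M$. Its expectation satisfies $\mathbf E[RY]=\Delta M\,\mathbf E^*[Y]$.

**Lemma 3** *For all $g,L>0$,*
$$\Pr[g_1(L)\le g]\le2|B(L)|\Phi g,\qquad {\Pr}^*[g_1(L)\le g]\le6|B(L)|\Phi g.\tag{2}$$
*There is an absolute constant $K\ge2$ such that, for $\rho\ge1$ and $0<\lambda\le1$,*
$${\Pr}^*[g_1(\lambda n\rho)\le g]\le\lambda K^n\rho^{n-1}\Phi g,\tag{3}$$
$${\Pr}^*[g_2(n\rho)\le g]\le(K^n\rho^{n-1}\Phi g)^2.\tag{4}$$

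*Proof of Theorem 1.* **(a)** Every step crosses some interval $[a_j,a_{j+1}]$ in some coordinate. Hence $q\le1+\sum_{i,j}N_i(a_j,a_{j+1})$, and Lemma 1 gives the claim.

**(b)** Write $s=s(n,d)$ and $L=(s-1)/32$. If $d\le n^8$ or $L<1$, then $s=O(1)$, and (a) and (1) suffice. Assume therefore that $d>n^8$ and $L\ge1$.

The total length of all steps is $\sum_{i,j}(a_{j+1}-a_j)N_i(a_j,a_{j+1})$. Its expectation is at most $n\Delta+2d\Delta\Phi M$. So the expected number of steps longer than $L$ is $O(\Delta d\,\Phi M/s)$.

Put $l=\lfloor L\rfloor\le n$ and $y=2n/\ell\ge2$. Then $L=\ell/(32\log y)$ and $11n/L=176\,y\log y\le y^{10}$. Consequently,
$$|B(L)|\le2^l\binom{n+l}{l}\le(11n/L)^L\le2^{10\ell/32}\le\sqrt d.$$
At most $\min\{d^n,R/g_1(L)\}$ steps have length at most $L$. Let $g^*=\Delta M/d^n$, so that $1/g^*\le\Phi d^n$. By (2), the expected number of these steps is at most
$$
\begin{aligned}
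&d^n\Pr[g_1(L)\le g^*]+\Delta M\,\mathbf E^*\big[\min\{1/g_1(L),1/g^*\}\big]\\
&\qquad\le2\Delta\Phi M\sqrt d+\Delta M\Big(\Phi+\int_\Phi^{\Phi d^n}\frac{6\Phi\sqrt d}{t}\,dt\Big)
=O(\Delta\Phi M\,n\sqrt d\log d).
\end{aligned}
$$
Since $d>n^8$ and $s\le2n$, we have $n\sqrt d\log d=O(d/s)$. This proves (b).

**(c)** Let $\rho=\Delta^{1/(n+1)}/(2K)^2$. If $\rho<1$, then $\Delta^{2/(n+1)}=O(1)$. In that case we enlarge $\mathcal D$ to $\Delta+1$ consecutive integers and apply (b), with $s=n+1$.

Assume $\rho\ge1$ and write $g_1=g_1(n\rho)$. Every step inside a block of diameter at most $n\rho$ has gain at least $g_1$, so
$$q\le1+J(\rho)+R/g_1.\tag{5}$$
Integrating this as in (b) would lose a logarithm. We avoid the loss by treating one direction separately.

Let $v\in B(n\rho)$ attain $g_1$. By minimality, the entries of $v$ have no common divisor. For $j\ge1$, let $\mathcal E_j$ be the event $2^{-j}n\rho<\|v\|_1\le2^{1-j}n\rho$. Exactly one of these events occurs. On $\mathcal E_j$, put
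$$L_j=4^jn\rho,\qquad\gamma=\min\{|p\cdot u|\mid u\in B(L_j)\setminus\mathbb Zv\}.$$
Make the $J(4^j\rho)$ cuts, and also cut at every step of gain at least $\gamma$. Each resulting piece lies in a translate of $\mathbb Zv$ and has diameter at most $L_j$. It thus has at most $1+\min\{\Delta,8^j\}$ elements, whence
$$q\le\Delta+1+2\cdot8^j\big(J(4^j\rho)+R/\gamma\big).\tag{6}$$

Define $Y=\min\{1/g_1,\ 2\cdot8^j/g_2(L_j)\}$ on $\mathcal E_j$. Vectors of $\mathbb Z^n\setminus\mathbb Zv$ are linearly independent of $v$, so $\max\{g_1,\gamma\}\ge g_2(L_j)$. If $g_1\ge g_2(L_j)$, then $Y=1/g_1$ and we use (5). Otherwise $\gamma\ge g_2(L_j)$ and we use the better of (5) and (6). In both cases,
$$q\le\Delta+1+J(\rho)+2\sum_{j\ge1}8^jJ(4^j\rho)+RY.$$
By Lemma 2, the terms involving $J$ have total expectation $O(\Delta^2\Phi M/(n\rho^2))$, which is of the claimed order. By (1), so is $\Delta+1$.

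It remains to bound $\mathbf E[RY]$. Let $U=K^n\rho^{n-1}\Phi$. Since $2\cdot8^j4^{j(n-1)}\le2^{3jn}$, inequalities (3) and (4) give
$${\Pr}^*[\mathcal E_j\text{ and }Y>t]\le\min\big\{2^{1-j}U/t,\ (2^{3jn}U/t)^2\big\}.$$
We integrate the first bound over $[U,2^{7jn}U]$ and the second over the remaining tail. This yields
$$\mathbf E^*[Y]\le U+U\sum_{j\ge1}\big(7jn\,2^{1-j}+2^{-jn}\big)=O(nU).$$
Our choice of $\rho$ ensures $U\le2^{-n}\Delta^{(n-1)/(n+1)}\Phi$. Hence $\mathbf E[RY]=O(\Delta^{2n/(n+1)}\Phi M/n)$. ∎

### 2.2 Upper bound for linear weight functions

With two linear objectives, a step is repeated until the boundary of the box interferes. We charge the repetitions to a crossing near that boundary.

*Proof of the upper bound in Theorem 3.* Call the $2n$ affine functions $x_i+1$ and $k_i-x_i+1$ *slacks*. An integer solution of $Ax=b$ lies outside $\mathcal S$ exactly when some slack is at most 0. On $\mathcal S$, all slacks lie in $[1,k+1]$.

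Divide the steps into maximal *runs* of equal consecutive steps. Consider a run
$$x,\ x+v,\ \dots,\ y=x+\lambda v,$$
and let $z$ be the successor of $y$, if it exists.

**Claim** *Some slack $\delta$ takes two values on $\{x,y,z\}$ whose ratio is at least $\lambda+1$.*

*Proof.* Suppose first that $y+v\notin\mathcal S$. Since $Av=0$, some slack has $\delta(y+v)\le0$. Adding $v$ therefore decreases $\delta$ by at least $\delta(y)$, and so $\delta(x)\ge(\lambda+1)\delta(y)$.

Now suppose that $y+v\in\mathcal S$. This point is more profitable than $y$, so $z$ exists. The run is maximal, so $z\ne y+v$ and hence $w(z)<w(y+v)$. By linearity, $z-v$ is lighter than $y$ and more profitable than $y-v$. As $y$ is the successor of $y-v$, it follows that $z-v\notin\mathcal S$. Thus some slack has $\delta(z-v)\le0$, and adding $v$ increases $\delta$ by at least $\delta(z)$. We conclude that
$$\delta(y)\ge\delta(x)+\lambda\delta(z)\ge(\lambda+1)\min\{\delta(x),\delta(z)\}.\qquad\square$$

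Consider the intervals $I_j=[2^{j/2},2^{(j+1)/2}]$ contained in $[1,k+1]$. There are at most $2\log(k+1)$ of them, and their total length is at most $k$.

Let $\beta$ be the larger value in the claim, and take the largest $j$ with $2^{(j+1)/2}\le\beta$. Then $I_j\subseteq[\beta/2,\beta]$ and $|I_j|\ge\beta/5\ge\lambda/5$. The slack $\delta$ crosses $I_j$ within the run extended by its next step, and we charge the $\lambda$ steps of the run to this crossing.

Each step belongs to at most two extended runs, so each crossing is charged at most twice. Writing $N_\delta(I_j)$ for the number of crossings of $I_j$ by $\delta$, we get
$$q-1\le10\sum_\delta\sum_j|I_j|\,N_\delta(I_j).$$
A crossing by a slack is a crossing of an equally long interval by the corresponding coordinate. Lemma 1 with $\Delta=k$ now gives
$$\mathbf E[q]-1\le20\sum_{i=1}^n\sum_j\big(|I_j|+2\phi_ikM\big)\le20nk+80\,k\log(k+1)\Phi M.\qquad∎$$

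### 2.3 Proofs of the lemmas

*Proof of Lemma 1.* Fix all $p_j$ with $j\ne i$. The numbers $c_x=\sum_{j\ne i}p_jx_j$, for $x\in\mathcal S$, lie in an interval of length $R_i=\Delta\sum_{j\ne i}|p_j|$.

Call $x$ *low* if $x_i\le a$ and *high* if $x_i\ge b$. Let $\mathcal S_t$ consist of the $t$ lightest solutions, and let $t_0$ be the first index for which $\mathcal S_t$ contains both kinds. If there is no such index, there is no crossing. Put $m=(a+b)/2$ and $h=(b-a)/2$. For $t\ge t_0$ and $z\in\mathbb R$, define
$$F_t(z)=\max_{\text{low }x\in\mathcal S_t}\big(c_x+(x_i-m)z\big),\qquad G_t(z)=\max_{\text{high }x\in\mathcal S_t}\big(c_x+(x_i-m)z\big).$$
These functions do not depend on $p_i$. The slopes of $F_t$ are at most $-h$ and those of $G_t$ are at least $h$. So their graphs meet in a unique point $(z_t,\tau_t)$. The value $\tau_t$ lies between $F_t(0)$ and $G_t(0)$, and hence between $\min_xc_x$ and $\max_xc_x$.

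Both functions are nondecreasing in $t$. Therefore
$$\tau_{t+1}\ge\max\{F_t(z_{t+1}),G_t(z_{t+1})\}\ge\tau_t+h|z_{t+1}-z_t|.$$
Summing gives $\sum_t|z_{t+1}-z_t|\le R_i/h$.

If the $t$th lightest solution is Pareto-optimal, then it is the most profitable element of $\mathcal S_t$. For $t\ge t_0$, this implies $p_i\le z_t$ if it is low and $p_i\ge z_t$ if it is high.

A crossing involves one solution of each kind, with ranks $t<t'$. For every crossing except the first, $t\ge t_0$. Then $p_i$ lies between $z_u$ and $z_{u+1}$ for some $u$ with $t\le u<t'$, and different crossings give different $u$. The conditional expectation of $N_i(a,b)$ is thus at most $1+\phi_iR_i/h$. Finally, $\mathbf E[R_i]\le\Delta M$. ∎

*Proof of Lemma 2.* If $\rho\ge\Delta$, no cut is needed. Otherwise, start a new block whenever the distance from the first element of the current block exceeds $n\rho/2$.

Consider the intervals $[j\rho/8,(j+1)\rho/8]$, $j\in\mathbb Z$, contained in $[a_1,a_d]$. There are at most $8\Delta/\rho$ of them. Between the first elements $x,y$ of two consecutive blocks, coordinate $i$ crosses at least $8|x_i-y_i|/\rho-2$ of these intervals. Summed over $i$, this gives at least $2n$ crossings. By Lemma 1 and (1),
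$$2n\,\mathbf E[J(\rho)]\le\frac{8\Delta}{\rho}\Big(n+\frac{16\Delta\Phi M}{\rho}\Big)=O\Big(\frac{\Delta^2\Phi M}{\rho^2}\Big).\qquad∎$$

*Proof of Lemma 3.* Let $v\ne0$ be an integer vector with $|v_i|=\|v\|_\infty$. Given the profits other than $p_i$, the event $|p\cdot v|\le g$ has probability at most $2\Phi g/\|v\|_\infty$. On this event, $\|p\|_1\le g+2\sum_{j\ne i}|p_j|$. Hence
$${\Pr}^*[|p\cdot v|\le g]\le6\Phi g/\|v\|_\infty\qquad\text{for }g\le M.\tag{7}$$
Claims (2) and (3) are trivial if the relevant set $B(\cdot)$ is empty. If it is nonempty and $g>M$, their right-hand sides are at least 1 by (1). So we may assume $g\le M$, and a union bound proves (2).

For $m\le n$, the number of vectors in $\mathbb Z^m$ of length at most $n\rho$ is at most
$$e^n\Big(\sum_{z\in\mathbb Z}e^{-|z|/\rho}\Big)^m\le e^n(3\rho)^m.\tag{8}$$
For $L=\lambda n\rho\ge1$, the sum of $1/\max\{1,|v_1|,|v_2|\}$ over integer pairs in $[-L,L]^2$ is at most $9L$. Thus $\sum_{v\in B(L)}1/\|v\|_\infty\le9Le^n(3\rho)^{n-2}$, and (7) implies (3).

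For (4), let $L=n\rho$. We may assume that the right-hand side is below 1, which gives $gL\le M$. For vectors $u,v$, let $D(u,v)=\max_{i,j}|u_iv_j-u_jv_i|$.

Suppose that $u,v\in B(L)$ are linearly independent, that $(i,j)$ attains $D(u,v)\ge1$, and that $|p\cdot u|,|p\cdot v|\le g$. Expanding $v_j(p\cdot u)-u_j(p\cdot v)$ and its analogue for $i$ shows that
$$|p_i|,|p_j|\le2gL+\sum_{l\ne i,j}|p_l|.\tag{9}$$
For $n=2$, this confines $p$ to the square $[-2gL,2gL]^2$, regardless of $u$ and $v$. The square has $\Pr^*$-measure at most $64(gL\Phi)^2$, which proves (4) in this case.

Let $n\ge3$. Given the other profits, $(p_i,p_j)$ must lie in a parallelogram of area $4g^2/D(u,v)$. By (9), $\|p\|_1\le4M+3\sum_{l\ne i,j}|p_l|$ there. Hence
$${\Pr}^*[|p\cdot u|,|p\cdot v|\le g]\le28\,\Phi^2g^2/D(u,v).\tag{10}$$
We claim that
$$\sum_{u,v\in\mathbb Z^3\cap[-L,L]^3}\frac1{\max\{1,D(u,v)\}}=O(L^4).$$
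By symmetry, it suffices to consider pairs with $h=|v_1|=\|v\|_\infty\ge\|u\|_\infty$ and $h\ge1$. Fix $v$ and $u_1$, for which there are $O(L^4)$ choices. The quantity $\max_{j=2,3}|u_j-u_1v_j/v_1|$ is at most $2h$. It lies in $[r,r+1)$ for $O(r+1)$ choices of $(u_2,u_3)$, and then $D(u,v)\ge hr$. The sum over $(u_2,u_3)$ is therefore $O(1)+\sum_{r=1}^{2h}O(r)/(hr)=O(1)$, as claimed.

Apply this estimate to the first three coordinates and (8) to the others. The sum of $1/D(u,v)$ over independent pairs in $B(L)$ is then $2^{O(n)}\rho^{2n-2}$. Together with (10), this proves (4). ∎

## 3 Lower bounds on the smoothed number of Pareto-optimal solutions

We allow the adversary to choose the instance at random before the profits are drawn. Some fixed outcome then has an expected number of Pareto-optimal solutions that is at least as large. We may also use a subset of $\{0,\dots,k\}^n$ as the solution set, because all other vectors can be added with larger weights.

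Consider a possibly random solution set and weight function, independent of the profits, whose densities are supported on $[-1,1]$ and bounded by 1. Let $P$ be the maximum profit of a solution. We call the instance *$\Gamma$-dense* if, for every $\alpha\in(0,1]$, the expected number of Pareto-optimal solutions with profit above $P-\alpha$ is at least $\Gamma\alpha$.

**Lemma 4** *Let $n\ge8$, $n'=\lfloor n/2\rfloor$, and $1\le\phi\le2^{n/4}$. A $\Gamma$-dense instance on $\mathcal S\subseteq\{0,\dots,k\}^{n'}$ yields an instance on $\mathcal S\times\{0,\dots,k\}^{n-n'}$, with densities on $[-1,1]$ bounded by $\phi$, for which $\mathbf E[q]\ge\Gamma\phi nk/32$. The construction preserves positive linear weights and nonnegative profits.*

*Proof.* Divide the given profits by $\phi$. Add variables $y_1,\dots,y_{n-n'}$ whose profits $p'_j$ are uniform on $[l_j/\phi,(l_j+1)/\phi]$, where $l_j=\min\{2^{j-1},\phi-1\}$. Give $(x,y)$ the weight $w(x)+W\sum_j(k+1)^jy_j$, with $W$ so large that $y$ takes priority over $x$.

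Since $l_j\le1+\sum_{i<j}l_i$, we have $p'_j\le2/\phi+\sum_{i<j}p'_i$. Given $y\ne0$, decrease its first nonzero entry by one and set all earlier entries to one. This produces a lighter vector and loses at most $2/\phi$ in profit. Hence the Pareto sequence of the new variables alone has profits $0=b_0<\dots<b_T$ with $b_t-b_{t-1}\le2/\phi$.

Combine the vector of profit $b_t$ with a Pareto-optimal $x$ whose scaled profit exceeds $P/\phi-(b_t-b_{t-1})$. The combined solution is Pareto-optimal. Given $p'$, the expected number of such solutions is at least
$$\sum_{t=1}^T\Gamma\min\{1,\phi(b_t-b_{t-1})\}\ge\Gamma\phi b_T/2.$$
Finally, $b_T=k\sum_jp'_j$, and $\mathbf E[p'_j]\ge1/2$ for $j>\lceil\log\phi\rceil$. Thus $\mathbf E[b_T]\ge\frac k2(n/4-1)\ge nk/16$. ∎

### 3.1 Lower bound for linear weight functions

*Proof of the lower bound in Theorem 3.* Take $\mathcal S=\{0,\dots,k\}^n$, weights $w_i=(k+1)^i$, and profits uniform on $[0,1]$. Theorem 3 of [2] and its proof establish two facts about this instance:

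- $\mathbf E[q]\ge H_kk(n^2-n)/4$.
- For $0<\alpha\le1$, the expected number of Pareto-optimal solutions with profit in $[P-\alpha,P)$ is at least $n\sum_{i=1}^k\alpha/i=nH_k\alpha$.

For $n<8$, the parameter $\phi$ is bounded and the first fact suffices. The second fact shows that the instance is $nH_k$-dense. For $n\ge8$, we use it with $\lfloor n/2\rfloor$ variables and apply Lemma 4. ∎

### 3.2 Lower bound for general weight functions

We use one construction for moderate $k$ and another for large $k$.

**Lemma 5** *There are constants $\varepsilon_0\in(0,1)$ and $n_0\ge4$ such that, for $n\ge n_0$ and $\log(k+1)\le\varepsilon_0n$, there is an $\Omega(nk/s(n,k+1))$-dense instance on a subset of $\{0,\dots,k\}^n$.*

**Lemma 6** *There is a constant $k_0$ such that, for $n\ge2$, $k\ge\max\{n,k_0\}$, and $1\le\phi\le2^n$, some instance on $\{0,\dots,k\}^n$ with densities on $[-1,1]$ bounded by $\phi$ has $\mathbf E[q]=\Omega(\phi nk^{2n/(n+1)})$.*

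*Proof of Theorem 2.* Let $n'=\lfloor n/2\rfloor$. If $n'\ge n_0$ and $\log(k+1)\le\varepsilon_0n'$, combine Lemmas 4 and 5 and use $s(n',k+1)=O(s(n,k+1))$.

Otherwise $n=O(1)$ or $\log(k+1)=\Omega(n)$. In both cases $s(n,k+1)=\Omega(n)$. Since $k^{2/(n+1)}\le4$ for $k<2^n$, we get $\Psi(n,k)=O(nk^{2n/(n+1)})$. Lemma 6 therefore proves the claim unless $k<\max\{n,k_0\}$. This leaves finitely many pairs $(n,k)$, with bounded $\phi$, and for these $q\ge1$ suffices. ∎

Both constructions need random profits that are spread evenly at a fine scale. The following criterion is proved in Appendix A.

**Lemma 7** *For every $\kappa\ge1$ there are constants $0<c_0<1<C_0$ with the following property. Let $0<h\le\sigma$, and let $Z$ be a random variable with variance at most $\kappa^2\sigma^2$ whose characteristic function $\chi$ satisfies*
$$\int_{-1/h}^{1/h}\big(|\chi(\theta)|-e^{-\sigma^2\theta^2}\big)^+d\theta\le c_0/\sigma.$$

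*(i) Every interval $W$ with $|W|\ge h$ has $\Pr[Z\in W]\le C_0|W|/\sigma$.*

*(ii) There is a $t_0$ with $|t_0-\mathbf E Z|\le C_0\sigma$ such that every interval $W\subseteq[t_0-c_0\sigma,t_0+c_0\sigma]$ with $|W|\ge C_0h$ has $\Pr[Z\in W]\ge c_0|W|/\sigma$. If $\chi$ is real and nonnegative, one can take $t_0=0$.*

#### 3.2.1 Proof of Lemma 5

Take $c_0,C_0$ from Lemma 7 with $\kappa=4$. Write $\ell=\log(k+1)$ and $s=s(n,k+1)$, and set
$$r=2\lceil C_1s\rceil,\qquad\sigma=\sqrt{r/12},\qquad m=\lfloor c_1nk/\sqrt r\rfloor,\qquad h=C_2\sigma/m.$$
We choose the constants in this order: $C_1$ and $C_2$ large, $c_1$ small, $\varepsilon_0$ small, and $n_0$ large. In particular, $h=\Theta(s/(nk))$, $r\le n$, and $h\le1\le c_0\sigma$.

A *virtual item drawn from* $I\subseteq[n]$ is a vector $v=\sum_{t=1}^r\xi_te_{i_t}$. Here the $e_i$ are the unit vectors, and the indices $i_t\in I$ and signs $\xi_t\in\{-1,1\}$ are independent and uniform. For fixed $p$, the profit $Z=p\cdot v$ has variance at most $r$. Its characteristic function is $\psi^r\ge0$, where
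$$\psi(\theta)=\frac1{|I|}\sum_{i\in I}\cos(\theta p_i).$$
Call $I$ *good* for $p$ if $Z$ satisfies the hypotheses of Lemma 7. We draw the $p_i$ uniformly from $[-1,1]$.

**Claim** *A fixed set $I$ with $|I|\ge n/2$ is good with probability at least $1-(nk)^{-2}$.*

*Proof.* By Hoeffding's inequality, the average of $p_i^2$ over $I$ is at least $1/4$, except with probability $e^{-n/144}\le(nk)^{-2}/2$. In that case $0\le\psi(\theta)\le1-\theta^2/12$ for $|\theta|\le1$, so $\psi^r\le e^{-\sigma^2\theta^2}$ there.

For $|\theta|>1$, write $\psi(\theta)=\sin\theta/\theta+\eta(\theta)$. Since $r$ is even,
$$\psi(\theta)^r\le(1.1\sin\theta/\theta)^r+(11\eta(\theta))^r.$$
The first term has integral $O(0.93^r)\le c_0/(2\sigma)$ over $|\theta|>1$.

The variable $\eta(\theta)$ is an average of $|I|$ independent, centered, bounded variables. Integrating Hoeffding's bound gives $\mathbf E[(11\eta(\theta))^r]\le(Cr/n)^{r/2}$ for an absolute constant $C$. Let $y=2n/\ell\ge2/\varepsilon_0$. Since $r\le8C_1\ell$, we have $Cr/n\le y^{-1/2}$ for small $\varepsilon_0$. Also $y^s=y\,2^\ell\ge\sqrt{nk}$. For $C_1\ge16$ it follows that
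$$(Cr/n)^{r/2}\le y^{-C_1s/2}\le(nk)^{-4}.$$
By Markov's inequality, the integral of the second term over $|\theta|\le1/h$ exceeds $c_0/(2\sigma)$ with probability $O(\sigma/h)(nk)^{-4}=O((nk)^{-3})$. □

**The instance.** We draw virtual items $v^1,\dots,v^m$ from sets $I_1,\dots,I_m$, without reference to $p$. For $T\subseteq[m]$, let $x^T=o+\sum_{j\in T}v^j$, where $o$ is an offset. There are two cases.

- If $k>n^4$, take $I_j=[n]$ and $o_i=\lfloor k/2\rfloor$.
- If $k\le n^4$, then $r$ is at most a constant $r_0$ depending only on $C_1$. For $k<2r_0$, the instance of Sect. 3.1 already proves the lemma, so let $k\ge2r_0$. Let $I_j$ consist of the indices picked fewer than $k/2$ times by the earlier items. Then $|I_j|\ge n-2mr/k\ge n/2$, and no index is picked more than $k/2+r\le k$ times in total. Let $o_i$ be the number of times $i$ is picked with a negative sign. Then every $x^T$ lies in $\{0,\dots,k\}^n$.

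The solutions are those $x^T$ that lie in $\{0,\dots,k\}^n$. The weight of a solution is the least value of $\sum_{j\in T}2^{-j}$ over the sets $T$ representing it.

Put $\pi_j=p\cdot v^j$ and $P^+=p\cdot o+\sum_j\pi_j^+\ge P$. Fix $u\in(0,1]$. The lightest set $T$ with $p\cdot x^T\ge P^+-u$ is found greedily, starting from $u_0=u$. If $\pi_j>u_{j-1}$, include $j$ and let $u_j=u_{j-1}$. Otherwise omit $j$ and let $u_j=u_{j-1}-\pi_j^+$. The resulting vector $x^T$ has profit $P^+-u+u_m$, and it is Pareto-optimal if it lies in the box.

**The remainder $u_m$ is small.** The sets $I_j$ are independent of $p$. By the claim, all of them are good with probability at least $1-1/(nk)$.

Condition on $p$ and $v^1,\dots,v^{j-1}$. If $I_j$ is good and $u_{j-1}\ge2C_0h$, then by Lemma 7(ii),
$$\Pr\big[\pi_j\in[u_{j-1}/2,u_{j-1}]\big]\ge c_0u_{j-1}/(2\sigma).$$
This event at least halves the remainder. Hence, for each $t\ge1$, the expected number of $j$ with $I_j$ good and $u_{j-1}\in[2^tC_0h,2^{t+1}C_0h)$ is at most $2^{1-t}\sigma/(c_0h)$. The sum over $t$ is at most $2m/(c_0C_2)$. For large $C_2$, Markov's inequality gives $\Pr[u_m<2C_0h]\ge3/4$.

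**The vector $x^T$ lies in the box.** Only the case $k>n^4$ needs an argument. Fix $p$ for which $[n]$ is good, and let $S=\sum_jv^j\mathbf 1[\pi_j>0]$. Let $Z'$ be the sum of $r-1$ of the terms of $Z$. Then
$$|\mathbf E S_i|=\frac{mr}{2n}\,\big|\Pr[Z'+p_i>0]-\Pr[Z'-p_i>0]\big|\le\frac{mr}{2n}\Pr[|Z|\le2]\le\frac{2C_0mr}{n\sigma}.$$
This is at most $k/8$ for small $c_1$. Moreover, $\mathbf E\|S-\mathbf ES\|_2^2\le mr\le n^2k$. So $\|S\|_\infty\le k/4$, except with probability $O(n^{-2})$.

The vector $x^T-o$ is $S$ minus the omitted items of positive profit. Their profits sum to at most 1, so at most $\sqrt m$ of them have profit above $m^{-1/2}$. By Lemma 7(i), the expected number of all items with profit in $(0,m^{-1/2}]$ is at most $C_0m(h+m^{-1/2})/\sigma=O(\sqrt m)$. Each item changes a coordinate by at most $r$, and $r\sqrt m\le k/\sqrt n$. Thus the omitted items together change no coordinate by more than $k/8$, except with probability $O(n^{-1/2})$. Altogether, $x^T$ lies in the box with probability at least $3/4$.

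**Counting.** For each $u\in(0,1]$, the interval $[P^+-u,P^+-u+2C_0h)$ therefore contains the profit of a Pareto-optimal solution with probability at least $1/2$. Let $u$ range over the positive multiples of $2C_0h$ below $\alpha$. The intervals are disjoint and lie above $P-\alpha$. Since the most profitable solution also counts, the expected number of Pareto-optimal solutions above $P-\alpha$ is at least
$$\max\Big\{1,\ \frac12\Big(\frac{\alpha}{2C_0h}-1\Big)\Big\}\ge\frac{\alpha}{6C_0h}=\Omega(\alpha nk/s).\qquad∎$$

#### 3.2.2 Proof of Lemma 6

We first record two standard estimates. Let $X$ be an integer random variable with $\Pr[X=x]$ proportional to $e^{-(x-z)^2/(2\rho^2)}$, where $z\in\mathbb R$ and $\rho$ exceeds a large constant. Let $\langle\theta\rangle$ be the distance from $\theta$ to $2\pi\mathbb Z$. Then, for an absolute constant $c_2>0$,
$$\Pr[|X-z|\ge t]=O\big(e^{-t^2/(4\rho^2)}\big),\qquad|\mathbf E e^{\mathrm i\theta X}|\le e^{-c_2\rho^2\langle\theta\rangle^2}.\tag{11}$$

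The first estimate holds because the normalizing sums for $\rho$ and $\sqrt2\rho$ are both $\Theta(\rho)$. For the second, let $X'$ be an independent copy of $X$. The event $\rho\le|X-X'|\le3\rho$ has probability $\Omega(1)$. For $|\theta|\le1/\rho$ this gives
$$1-|\mathbf Ee^{\mathrm i\theta X}|^2=\mathbf E[1-\cos\theta(X-X')]=\Omega(\rho^2\theta^2).$$
For $1/\rho\le|\theta|\le\pi$, Poisson summation gives
$$|\mathbf Ee^{\mathrm i\theta X}|\le\frac{\sum_{j\in\mathbb Z}e^{-\rho^2(\theta-2\pi j)^2/2}}{1-\sum_{j\ne0}e^{-2\pi^2\rho^2j^2}}\le e^{-\rho^2\theta^2/2}+O(e^{-\pi^2\rho^2/2})\le e^{-\rho^2\theta^2/4}.$$

**The instance.** Choose a large constant $C_3$, and then a large $k_0$. Set
$$\rho=C_3k^{1/(n+1)},\qquad\beta=k\phi/4,\qquad h=\rho^2/\beta,\qquad\sigma^2=2^{-13}c_2\rho^2n.$$
Since $\rho\le C_3k^{1/3}$, we can make $\rho/k$ and $h/\sigma$ as small as needed.

The adversary draws $b_1,\dots,b_n$ independently and uniformly from $[1/4,1/2]$. The profit $p_i$ is uniform on the interval of length $1/\phi$ centered at $b_i$. With $o=(k/2,\dots,k/2)$, define a finite measure on $\mathbb Z^n$ by
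$$\nu(x)=\exp\big(-\|x-o+\beta b\|_2^2/(2\rho^2)\big).$$
Given $b$, each $x\in\{0,\dots,k\}^n$ receives an exponentially distributed weight of rate $\nu(x)$, independently of the other weights and of $p$. A solution is Pareto-optimal when it is lighter than all more profitable ones. Hence
$$\Pr[x\text{ is Pareto-optimal}\mid b,p]\ge\frac{\nu(x)}{\nu(\{y\in\mathbb Z^n\mid p\cdot y\ge p\cdot x\})}.\tag{12}$$

For $\lambda\in[\beta,\beta+k/8]$, let $\Pr_\lambda$ be the distribution on $\mathbb Z^n$ proportional to $\nu(x)e^{\lambda p\cdot x/\rho^2}$. Under it, the coordinates $X_i$ are independent and of the form above, with centers
$$z_i(\lambda)=k/2+\beta(p_i-b_i)+(\lambda-\beta)p_i\in[k/4,3k/4].$$
By (11), $Z=p\cdot X$ has variance $O(n\rho^2)\le\kappa^2\sigma^2$ for an absolute constant $\kappa$. Take $c_0,C_0$ from Lemma 7 for this $\kappa$.

**Lemma 7 applies with probability at least $1/2$.** Averaged over $b$, the $p_i$ are independent with densities at most 4. By Markov's inequality, with probability at least $3/4$, at least half of them have $|p_i|\ge1/64$. In that case $\|p\|_2^2\ge2^{-13}n$.

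For every $\lambda$, the characteristic function of $Z$ is bounded in absolute value by
$$G(\theta)=\exp\Big(-c_2\rho^2\sum_i\langle\theta p_i\rangle^2\Big).$$
The bound on $\|p\|_2$ gives $G(\theta)\le e^{-\sigma^2\theta^2}$ for $|\theta|\le1$. For $|\theta|\ge1$, the variable $\theta p_i$ has density $O(1)$ modulo $2\pi$. So $\mathbf E[G(\theta)]\le(C/\rho)^n$ for an absolute constant $C$, and
$$\sigma\,\mathbf E\int_{1\le|\theta|\le1/h}G(\theta)\,d\theta=O\big(\sqrt n\,k\phi\,C^n\rho^{-n-1}\big)=O\big(\sqrt n\,(2C)^nC_3^{-n-1}\big).$$
This is at most $c_0/4$ for large $C_3$. With probability at least $1/2$, therefore, $\|p\|_2^2\ge2^{-13}n$ and Lemma 7 applies for all $\lambda$ simultaneously. Fix such $b$ and $p$.

**Counting.** Partition $\mathbb R$ into windows $W=[t,t+C_0h)$. Call $W$ *rich* if $\Pr_\lambda[Z\in W]\ge c_0h/\sigma$ for some $\lambda$.

The mean $\mathbf E_\lambda Z$ is continuous in $\lambda$ and differs from $p\cdot z(\lambda)$ by $O(n\rho)$. Over the range of $\lambda$, the latter increases by $k\|p\|_2^2/8=\Omega(nk)$. We can thus choose $\Omega(nk/\sigma)$ values of $\lambda$ whose means are pairwise more than $2(C_0+1)\sigma$ apart. The intervals supplied by Lemma 7(ii) for these values are disjoint, and each contains $\Omega(\sigma/h)$ rich windows. So there are $\Omega(nk/h)$ rich windows.

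Fix a rich window $W=[t,t+C_0h)$ and a corresponding $\lambda$. By (11),
$${\Pr}_\lambda\big[X\notin\{0,\dots,k\}^n\big]=O\big(ne^{-k^2/(64\rho^2)}\big)\le c_0h/(2\sigma).$$
The last step uses $k^2/\rho^2\ge k^{4/3}/C_3^2$ and $n\sigma/h=O(k^32^k)$, which follows from $n\le k$ and $\phi\le2^n$.

Now $\nu(x)$ is proportional to $\Pr_\lambda[X=x]\,e^{-\lambda(p\cdot x-t)/\rho^2}$, and $1/h\le\lambda/\rho^2\le2/h$. By (12) and Lemma 7(i), the expected number of Pareto-optimal solutions with profit in $W$ is at least
$$\frac{\nu(\{x\in\{0,\dots,k\}^n\mid p\cdot x\in W\})}{\nu(\{y\in\mathbb Z^n\mid p\cdot y\ge t\})}\ge\frac{e^{-2C_0}\,c_0h/(2\sigma)}{\sum_{j\ge0}e^{-j}\,C_0h/\sigma}=\Omega(1).$$
Summing over the rich windows gives $\mathbf E[q]=\Omega(nk/h)=\Omega(\phi nk^{2n/(n+1)})$. ∎

## A Local probability estimates

*Proof of Lemma 7.* The Fejér density $F(x)=(1-\cos x)/(\pi x^2)$ has characteristic function $(1-|\theta|)^+$. It satisfies $F\ge1/7$ on $[-1,1]$ and $F(x)\le\min\{1,x^{-2}\}$ everywhere. Let $V$ have density $F$ and be independent of $Z$. The density of $Z+hV$ is
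$$f(t)=\frac1h\,\mathbf E\Big[F\Big(\frac{t-Z}h\Big)\Big]=\frac1{2\pi}\int_{-1/h}^{1/h}\chi(\theta)(1-h|\theta|)e^{-\mathrm i\theta t}\,d\theta.$$
Let $\varepsilon=1/(120\kappa)$ and require $c_0\le\varepsilon$. The hypothesis on $\chi$ yields
$$f(t)\le1/\sigma,\qquad|f(t)-f(t')|\le|t-t'|/\sigma^2+\varepsilon/\sigma.\tag{13}$$
The first inequality gives $\Pr[|Z-t|\le h]\le7h/\sigma$ for all $t$, which implies (i).

By Chebyshev's inequality and independence, $|Z-\mathbf EZ|\le2\kappa\sigma$ and $|V|\le1$ hold together with probability at least $\frac34\cdot\frac27>\frac15$. Hence $f(t_0)\ge1/(30\kappa\sigma)=4\varepsilon/\sigma$ for some $t_0$ within $3\kappa\sigma$ of $\mathbf EZ$. If $\chi\ge0$, then $\mathbf EZ=0$ and $f$ is maximal at 0, so we may take $t_0=0$.

By (13), $f(t)\ge2\varepsilon/\sigma$ whenever $|t-t_0|\le\varepsilon\sigma$. By (i) and $F(x)\le x^{-2}$, the event $|Z-t|>ah$ contributes $O(1/(a\sigma))$ to $f(t)$ for $a\ge1$. For a sufficiently large $a=a(\kappa)$, this contribution is at most $\varepsilon/\sigma$. Since $F\le1$, we obtain
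$$\Pr[|Z-t|\le ah]\ge\varepsilon h/\sigma\qquad\text{for }|t-t_0|\le\varepsilon\sigma.$$
An interval $W$ with $|W|\ge3ah$ contains at least $|W|/(6ah)$ disjoint closed intervals of length $2ah$. This proves (ii) with $c_0=\varepsilon/(6a)$ and $C_0=\max\{7,3a,3\kappa\}$. ∎

## References

1. Ambrus, G., Hsu, A., Peng, B., Yan, S.: The layer number of grids. arXiv:2009.13130 (2020)
2. Beier, R., Röglin, H., Rösner, C., Vöcking, B.: The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. Math. Program. **200**(1), 319–355 (2023)
3. Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. J. Comput. Syst. Sci. **69**(3), 306–329 (2004)
4. Brunsch, T., Goyal, N., Rademacher, L., Röglin, H.: Lower bounds for the average and smoothed number of Pareto-optima. Theory Comput. **10**, 237–256 (2014)
5. Brunsch, T., Röglin, H.: Improved smoothed analysis of multiobjective optimization. J. ACM **62**(1), 4:1–4:58 (2015)
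6. Har-Peled, S., Lidický, B.: Peeling the grid. SIAM J. Discrete Math. **27**(2), 650–655 (2013)
7. Kellerer, H., Pferschy, U., Pisinger, D.: Knapsack Problems. Springer (2004)
8. Klartag, B., Sodin, S.: Variations on the Berry–Esseen theorem. Theory Probab. Appl. **56**(3), 403–419 (2012)
9. Liang, F.M.: A short proof of the 3d distance theorem. Discrete Math. **28**, 325–326 (1979)
10. Moitra, A., O'Donnell, R.: Pareto optimal solutions for smoothed analysts. SIAM J. Comput. **41**(5), 1266–1284 (2012)
11. Nemhauser, G.L., Ullmann, Z.: Discrete dynamic programming and capital allocation. Manag. Sci. **15**(9), 494–505 (1969)
12. Röglin, H., Rösner, C.: The smoothed number of Pareto-optimal solutions in non-integer bicriteria optimization. In: Theory and Applications of Models of Computation, LNCS 10185, pp. 543–555. Springer (2017)
13. Yan, S.: Sharp bounds for the layer number of integer grids. arXiv:2607.24383 (2026)
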